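# A lower bound for cutting methods that store a bounded number of planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound for cutting methods which embed a convex set in a polyhedron of $R_n$ given by at most $n+k$ inequalities, where $1\le k\le n$. At each step such a method receives a separating plane through a point of its choice, and it may then drop or combine the stored planes in any way. For sufficiently small $\varepsilon$, reducing the volume of the polyhedron by the factor $\varepsilon^n$ takes at least $c\,n^3\ln(1/\varepsilon)/(k^2\ln^4(2en/k))$ cuts in the worst case. By this measure the method of simplices is optimal for bounded $k$ up to the factor $\ln^4 n$, and the optimal order $n\ln(1/\varepsilon)$ requires $k$ to be proportional to $n$.

## 1. Introduction

Cutting methods (e.g. [1–3]) replace a convex set by a polyhedron and refine the polyhedron step by step. The planes accumulate, so the polyhedron has to be simplified from time to time. Conditions under which planes can be dropped without losing convergence are given in [1, 4, 5]. Zabotin, Shulgina and Yarullin [1] allow a very general update: at certain steps the set approximating the epigraph may be replaced by any closed convex set containing the epigraph. Their theorem bounds neither the number of stored planes nor the number of steps. This raises the question of how fast a method with a given number of planes can be when its updates are chosen in the best possible way.

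We measure speed by the number of cuts needed to reduce the volume of the embedding set by the factor $\varepsilon^n$. The method of centers of gravity keeps all planes and needs $O(n\ln(1/\varepsilon))$ cuts, which is the optimal order [6]. Vaidya's method keeps $O(n)$ planes and needs $O(n\ln(n/\varepsilon))$ cuts [7, 8]. The method of simplices keeps $n+1$ planes. It multiplies the volume by at most $\exp(-1/(2(n+1)^2))$ per step, and so needs $O(n^3\ln(1/\varepsilon))$ cuts [9].

We know of no earlier result which prevents a method with $n+2$ planes from being as fast as Vaidya's. The bounds of [6] do not depend on storage. Those of [10, 11] concern subquadratic memory, whereas $n+1$ planes already have about $n^2$ coefficients. The lower bound of [12] for successive embeddings concerns the accuracy of ellipsoidal approximations.

Here we show that every embedding method with $n+k$ planes, $1\le k\le n$, needs in the worst case at least

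$$\frac{c\,n^3\ln(1/\varepsilon)}{k^2\ln^4(2en/k)} \tag{1}$$

cuts through its iteration points whenever $\varepsilon\le\varepsilon_0$. The constants $c,\varepsilon_0>0$ are absolute. The method may use unlimited computation and auxiliary memory, and it may enlarge the polyhedron for a while in order to gain later.

## 2. Problem Settings

Fix integers $n,k\ge1$ and put

$$m=n+k,\qquad \lambda=\ln(em/k),\qquad K=k\lambda^2 .$$

Note that $\lambda\ge1$, $\binom mk\le e^{k\lambda}$ and $\ln(em)\le k\lambda\le K$.

An *embedding method with $m$ planes* starts from a bounded polyhedron $M_0\subset R_n$ with nonempty interior, given by at most $m$ inequalities. At step $t=0,1,\dots$ it chooses a point $q_t\in R_n$ and receives a closed half-space $H_t$ whose boundary contains $q_t$. It then chooses a polyhedron $M_{t+1}$, given by at most $m$ inequalities, such that

$$M_t\cap H_t\subset M_{t+1}. \tag{2}$$

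Condition (2) covers dropping, shifting and aggregating planes. Planes of $M_0$ that remain in use count among the $m$. Our problem is to choose the half-spaces so that $\operatorname{vol}M_t$ decreases slowly.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the sum of absolute values, and $\#S$ for the size of a set. The vectors $e_j$, $\mathbf 1$ and $\mathbf 1_I$ are the coordinate vectors, the vector of ones and the indicator of $I$.

A *system* is a list $a=(a_1,\dots,a_r)$ of nonconstant affine functions for which $P(a)=\{x:a_i(x)\ge0\ \forall i\}$ is bounded and has nonempty interior. Its *weightings* are the vectors $w\ge0$ with $\sum_iw_ia_i\equiv m$. They form a convex compact set. This set is nonempty: if $x_0$ is the analytic center, which maximizes $\sum_i\ln a_i$, then $w_i=m/(r\,a_i(x_0))$ is a weighting. Define

$$Z(a,w)=\operatorname{vol}\sum_i[0,w_i\nabla a_i]=\sum_{\#R=n}\bigl|\det(w_i\nabla a_i)_{i\in R}\bigr|.$$

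We use two properties of this quantity.

**(A)** The function $Z(a,w)^{1/n}$ is concave in $w$, by the Brunn–Minkowski inequality.

**(B)** If $P(a)\subset P(a')$, then $a'=Xa$ for a matrix $X\ge0$. This follows from the Farkas lemma, since positive constants are nonnegative combinations of the $a_i$. For a weighting $w'$ of $a'$, the vector $X^Tw'$ is a weighting of $a$, and $Z(a',w')\le Z(a,X^Tw')$ because the first sum of segments lies in the second.

By (B), the number $\max_wZ(a,w)$ depends only on $M=P(a)$. We denote it by $Z(M)$. A change of Euclidean structure multiplies all volumes by one constant and all values of $Z$ by its inverse.

## 3. Method of Choosing Cuts

Put

$$\theta=10^{-3},\qquad \delta=\frac{72K}{\theta m},\qquad N=\Bigl\lfloor\frac{K}{324\,\delta^2}\Bigr\rfloor .$$

Until Theorem 1 we assume $K\le c_0m$, where the absolute constant $c_0>0$ is so small that

$$m\ge30,\qquad 18\delta\le\theta/2,\qquad N\ge1,\qquad 3k+2+4K/\theta^2\le\theta m. \tag{3}$$

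The cuts are chosen in phases. At the start of a phase, describe the current polyhedron by exactly $m$ functions, repeating some if necessary. Scale them to equal $1$ at their analytic center, so that their sum is identically $m$. Their values $y_1,\dots,y_m$ identify $R_n$ with an affine subspace $L\subset R_m$, whose Euclidean structure we use during the phase. Let $L_0$ be the direction of $L$ and let $E=L_0^\perp$. Then $\dim E=k$, and $\mathbf 1$ belongs to both $L$ and $E$.

The indices $1,\dots,m$ will be split into sets $I$ and $J$. A *record* of an affine function $a_i$ on $L$ is a representation

$$a_i(y)=\alpha_i+\langle u_i-v_i,y\rangle,\qquad u_i\ge0,\quad v_i\ge0,$$

in which the coordinates of $v_i$ indexed by $I$ are all equal. A *certificate* for a system with records is a pair $(x,z)\in L\times R_m$ such that

$$a_i(x)\ge\langle u_i,z\rangle+\delta|v_i|_1\quad\forall i, \tag{4}$$

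$$\langle\mathbf 1,z\rangle=m,\qquad |z_j-1|\le\theta\quad\forall j,\qquad |z-\mathbf 1|^2\le K. \tag{5}$$

Inequality (4) is preserved under nonnegative combinations, so no update (2) can destroy a certificate. The pair $(x,z)$ has about $2n$ degrees of freedom, and each stored plane imposes only one linear condition on it. This leaves room to adapt the certificate to a new cut.

The cuts are chosen by the following rule.

1. Start a phase. Construct $L$, and choose $I,J$ by Lemma 2. Give the function $a_i(y)=y_i$ the record $\alpha_i=0$, $u_i=e_i$, $v_i=0$. Put $x=z=\mathbf 1$, $s=0$ and $Z_0=Z(P(a))$.

2. Receive the iteration point $q\in L$. If $q_j\ge x_j+\delta$ for some $j\in J$, put $v=e_j$ and go to Step 4. Otherwise, if $\langle\mathbf 1_I,q-x\rangle\ge\delta\,\#I$, put $v=\mathbf 1_I$ and go to Step 4.

3. Find $j\in J$ with $q_j\ge x_j-5\delta$ and vectors $\xi\in L_0$, $\zeta\in R_m$ such that

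$$\xi_j=-1,\qquad|\zeta|\le3,\qquad\langle u_i-v_i,\xi\rangle=\langle u_i,\zeta\rangle\quad\forall i, \tag{6}$$

$$\langle\mathbf 1,\zeta\rangle=\langle z,\zeta\rangle=0,\qquad \zeta_l=0\ \text{ whenever }\ |z_l-1|\ge\theta/2. \tag{7}$$

   Replace $(x,z)$ by $(x+6\delta\xi,\ z+6\delta\zeta)$ and put $v=e_j$.

4. Answer with the half-space $\{y\in L:\langle v,q-y\rangle\ge0\}$. Append the function $\langle v,q\rangle-\langle v,y\rangle$, with this record, to $a$. Call the result $a^+$.

5. Receive the new polyhedron. If it is unbounded, leave this rule, and from now on answer with any half-space that retains infinite volume. Otherwise write it as $P(a')$ with $m$ functions $a'=Xa^+$, $X\ge0$. Form their records by the same combinations. Replace $a$ by $a'$ and increase $s$ by one.

6. If $Z(P(a))<Z_0$ or $s=N$, go to Step 1. Otherwise go to Step 2.

We have to show that these steps can be carried out and that $Z$ grows little during a phase. First we relate $Z$ to the volume. The use of exponential variables at the analytic center comes from [13, 14].

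**Lemma 1.** If $M=P(a)$ for a system of $m$ functions, then

$$e^{m-2K}\le Z(M)\operatorname{vol}M\le e^{m+K}.$$

**Proof.** Let $w$ be a weighting and $\#R=n$. The map $x\mapsto(w_ia_i(x))_{i\in R}$ sends $M$ into a simplex of volume $m^n/n!\le e^m$. Summing over $R$ gives the upper bound.

For the lower bound pass to $L$, so that $M=L\cap\{y\ge0\}$. Let the columns of a matrix $Q$ be an orthonormal basis of $L_0$. The squares of its $n\times n$ minors sum to $1$. Hence

$$Z(a,\mathbf 1)\ge1. \tag{8}$$

Let $Y$ be the orthogonal projection onto $E$ of a vector of $m$ independent standard exponential variables. Its covariance is the identity, so its entropy is at most $\frac k2\ln(2\pi e)$. Its density $f$, obtained by integration along $L_0$, is log-concave by Prékopa's theorem, and $f(\mathbb EY)=e^{-m}\operatorname{vol}M$. By Jensen's inequality,

$$\ln f(\mathbb EY)\ge\mathbb E\ln f(Y)\ge-\tfrac k2\ln(2\pi e)\ge-2K .$$

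Together with (8) this gives the lower bound. ∎

**Lemma 2.** There is a partition of $\{1,\dots,m\}$ into sets $I,J$, each of size at least $m/3$, such that

$$\#\{j\in J:\nu_j<0\}\le2\,\#\{j\in I:\nu_j<0\}+4k\lambda\qquad\forall\nu\in E. \tag{9}$$

**Proof.** The sets $S=\{j:\nu_j<0\}$, $\nu\in E$, form a family of Vapnik–Chervonenkis dimension at most $k$. By the Sauer–Shelah lemma [15] there are at most $(em/k)^k=e^{k\lambda}$ of them.

Assign the indices to $I$ and $J$ independently with equal probabilities. For a fixed $S$ put $\Delta=\#(S\cap J)-2\,\#(S\cap I)$. Since $\frac12(\frac32+\frac49)<1$, we have $\mathbb E(3/2)^\Delta\le1$. Thus $\Delta>4k\lambda$ has probability at most $(2/3)^{4k\lambda}\le e^{-1.6k\lambda}$, and (9) fails with probability at most $e^{-0.6}<0.55$. By Chebyshev's inequality, the size condition fails with probability at most $9/m\le0.3$. ∎

**Lemma 3.** Let $U,V$ be nonnegative square matrices whose $j$-th columns have sums at most $p_j>0$. Then $|\det(U-V)|\le\prod_jp_j$.

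**Proof.** By scaling assume $p_j=1$. Each column of $U-V$ is a convex combination of vectors having at most one entry $1$, at most one entry $-1$, and zeros elsewhere. Matrices with such columns are totally unimodular [16], so their determinants are $0$ or $\pm1$. The claim follows by multilinearity. ∎

For a weighting $w$ of a system with records put

$$\omega=\sum_iw_iu_i,\qquad\mu=\sum_iw_iv_i .$$

Call $w$ *light* if $|\mu|_1\le m/300$.

**Lemma 4.** Suppose that a system of at most $m+1$ functions has a certificate. Then every light weighting satisfies

$$\ln Z(a,w)\le36K-\tfrac12\delta|\mu|_1. \tag{10}$$

In particular, a light weighting with $Z(a,w)\ge1$ has $|\mu|_1\le\theta m$.

**Proof.** The function $\sum w_ia_i$ is constant on $L$, so $\nu=\omega-\mu\in E$. Summing (4) with the weights $w_i$ gives

$$\langle\omega,z\rangle+\delta|\mu|_1\le m. \tag{11}$$

Let $\eta$ be the common value of $\mu_j$ for $j\in I$. Since $w$ is light and $\#I\ge m/3$, we have $\eta\le1/100$. Put

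$$p_j=\max\{\omega_j,1/100\},\qquad p'_j=\max\{p_j,\mu_j\}.$$

Let $U,V$ have the rows $w_iu_i$, $w_iv_i$. Then $Z(a,w)$ is the sum of the absolute values of the $n\times n$ minors of $(U-V)Q$. Expand these by the Cauchy–Binet formula. The minors of $Q$ are at most $1$ in absolute value, so Lemma 3 gives

$$Z(a,w)\le\binom{m+1}{n}\binom mn100^k\prod_{j=1}^mp'_j\le e^{8K}\prod_{j=1}^mp'_j. \tag{12}$$

We first estimate the product of the $p_j$. The numbers $\psi_j=\omega_jz_j-1-\ln(p_jz_j)$ are nonnegative, and $\psi_j\ge3$ when $\omega_j\le1/100$. Let $b=\#\{j\in I:\nu_j<0\}$. Each of these $b$ indices has $\omega_j<\eta\le1/100$, so $\sum\psi_j\ge3b$. By (5), $-\sum\ln z_j\le|z-\mathbf 1|^2\le K$. Using (11), we obtain

$$\sum_j\ln p_j=\langle\omega,z\rangle-m-\sum_j\ln z_j-\sum_j\psi_j\le K-\delta|\mu|_1-3b. \tag{13}$$

The inequality $p'_j>p_j$ is possible only for $j\in J$ with $\nu_j<0$. By (9) there are at most $2b+4k\lambda$ such indices. Those with $\nu_j\ge-\eta$ have $p'_j\le2p_j$.

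The vector $\nu+\eta\mathbf 1\in E$ is nonnegative on $I$. Hence, again by (9), at most $4k\lambda$ indices have $\nu_j<-\eta$. For each of them, using $\ln t\le t$ and $\delta\ge k/m$, we get

$$\ln(p'_j/p_j)\le\max\{0,\ln(100\mu_j)\}\le\tfrac12\delta\mu_j+\ln(200/\delta)\le\tfrac12\delta\mu_j+6\lambda .$$

Consequently,

$$\sum_j\ln(p'_j/p_j)\le(2b+4k\lambda)\ln2+\tfrac12\delta|\mu|_1+24K\le3b+27K+\tfrac12\delta|\mu|_1 .$$

Together with (12) and (13) this proves (10). The last assertion holds because $72K/\delta=\theta m$. ∎

The next lemma supplies the vectors for Step 3.

**Lemma 5.** Suppose that a system of $m$ functions has a certificate $(x,z)$ and a light weighting $w$ with $Z(a,w)\ge1$. Then (6), (7) have a solution $\xi\in L_0$, $\zeta\in R_m$ for all but at most $60\theta m$ indices $j$.

**Proof.** Define $U,V$ as above. By Lemma 4 and (11), $|\mu|_1\le\theta m$ and $|\omega|_1\le(1+2\theta)m$. We use the fact that the sum of the singular values of a matrix is at most the sum of the absolute values of its entries.

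Since $Z(a,w)\ge1$, the Cauchy–Binet expansion shows that some $n\times n$ submatrix of $U-V$ has determinant at least $e^{-2K}$ in absolute value. Its singular values $\sigma_l$ satisfy

$$\sum_{l=1}^n(\sigma_l-1-\ln\sigma_l)\le(1+3\theta)m-n+2K\le4\theta m .$$

Every term is nonnegative, and a term with $\sigma_l<1/2$ exceeds $4/21$. So $U-V$ has at least $n-21\theta m$ singular values not less than $1/2$. The matrix $V$ has at most $4\theta m$ singular values greater than $1/4$. By Weyl's inequalities, $U$ has at least $n-25\theta m$ singular values not less than $1/4$. Let $F$ be the span of the corresponding left singular vectors.

Put $\zeta=\xi-U^\dagger V\xi$, where $U^\dagger$ is the pseudoinverse. Let $G$ be the subspace of all $\xi\in R_m$ satisfying the following conditions:

- $\xi\in L_0$ and $V\xi\in F$;
- $\xi$ is orthogonal to the right singular vectors of $V$ with singular values greater than $1/4$;
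- the equations (7) hold;
- $\langle u_i-v_i,\xi\rangle=\langle u_i,\zeta\rangle$ for every $i$ with $w_i=0$.

At most $k$ weights vanish, because $Z(a,w)>0$. By (5), the number of equations in (7) is at most $2+4K/\theta^2$. By (3), the codimension of $G$ is therefore at most

$$k+(k+25\theta m)+4\theta m+(2+4K/\theta^2)+k\le30\theta m .$$

For $\xi\in G$ we have $U\zeta=(U-V)\xi$, so the equations $\langle u_i-v_i,\xi\rangle=\langle u_i,\zeta\rangle$ hold for all $i$. Also $|\zeta|\le|\xi|+4|V\xi|\le2|\xi|$.

Let $\Pi$ be the orthogonal projection onto $G$. Since $\sum_j(1-|\Pi e_j|^2)\le30\theta m$, all but at most $60\theta m$ indices have $|\Pi e_j|^2\ge1/2$. For such an index take $\xi=-\Pi e_j/|\Pi e_j|^2$. Then $\xi_j=-1$ and $|\zeta|\le2\sqrt2<3$. ∎

**Lemma 6.** Steps 1–6 can always be carried out. Every bounded polyhedron $M$ received during a phase satisfies $Z(M)\le e^{36K}Z_0$.

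**Proof.** We show by induction that, on each entry to Step 2, the pair $(x,z)$ is a certificate, $|z-\mathbf 1|^2\le324\delta^2s$, and $a$ has a light weighting $w^0$ with $Z(a,w^0)\ge1$. At the start of a phase this holds with $w^0=\mathbf 1$ by (8). In particular, $Z_0\ge1$.

Suppose that Step 3 is reached. The numbers $x_j+\delta-q_j$ sum to $\delta m$, because $x,q\in L$. They are positive for $j\in J$, and their sum over $I$ is positive. Hence fewer than $m/6$ of those with $j\in J$ exceed $6\delta$. So more than $m/6>60\theta m$ indices $j\in J$ satisfy $q_j\ge x_j-5\delta$, and Lemma 5 provides $j,\xi,\zeta$.

By (6), the move in Step 3 preserves (4) and ensures $q_j\ge x_j+\delta$. By (7), it preserves $\langle\mathbf 1,z\rangle$ and increases $|z-\mathbf 1|^2$ by at most $(18\delta)^2$. A coordinate of $z$ moves only when it is within $\theta/2$ of $1$, and then by at most $\theta/2$. Since $s<N$, condition (5) is preserved.

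In all cases the new cut satisfies (4). Thus $(x,z)$ is a certificate for $a^+$, and hence for $a'$. The right side of (4) is positive for a nonconstant function, so $P(a^+)$ has nonempty interior. If the new polyhedron is unbounded, its volume is therefore infinite. Any hyperplane leaves infinite volume on at least one side, so the instruction in Step 5 can be followed.

We claim that every weighting $w$ of $a^+$ with $Z(a^+,w)\ge1$ is light. Suppose that $w$ is not, and join it by a segment to the light weighting $(w^0,0)$. By (A), $Z\ge1$ on the whole segment. At some point of the segment $|\mu|_1=m/300>\theta m$, which contradicts Lemma 4.

If $Z(P(a'))<Z_0$, the phase ends and the required bound holds. Otherwise let $w'$ maximize $Z(a',\cdot)$. By (B), $Z(a^+,X^Tw')\ge1$, so $X^Tw'$ is light. The weightings $w'$ and $X^Tw'$ have the same vector $\mu$. Thus $w'$ is light, which completes the induction. By (10), $Z(P(a'))\le e^{36K}\le e^{36K}Z_0$. ∎

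We now drop the assumption $K\le c_0m$.

**Theorem 1.** There is an absolute constant $C$ with the following property. For all $n,k\ge1$ there is a rule for choosing the half-spaces $H_t$ under which every embedding method with $m=n+k$ planes has

$$\operatorname{vol}M_t\ \ge\ \operatorname{vol}M_0\cdot\exp\Bigl(-CK-C\,\frac{K^2}{m^2}\,t\Bigr),\qquad t=0,1,\dots \tag{14}$$

**Proof.** If $K>c_0m$, take any hyperplane through $q_t$ and keep a side containing at least half of the volume. This gives (14) with $C=c_0^{-2}\ln2$.

If $K\le c_0m$, use Steps 1–6. Once an unbounded polyhedron appears, all later volumes are infinite. Until then, each completed phase either decreases $Z$ or lasts $N$ steps. By Lemma 6,

$$\ln Z(M_t)\le\ln Z(M_0)+36K(1+t/N).$$

Lemma 1 now gives $\ln\operatorname{vol}M_t\ge\ln\operatorname{vol}M_0-39K-36Kt/N$. It remains to note that $N\ge\theta^2m^2/(648\cdot72^2K)$. ∎

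The cuts constructed above may contradict planes which the method has already dropped. The next theorem removes this defect.

**Theorem 2.** Let $n\ge2$ and $k\ge1$. For every embedding method with $n+k$ planes, the half-spaces can be chosen so that (14) holds with a larger absolute constant $C$, and there are closed balls $M_0\supset B_0\supset B_1\supset\cdots$ of positive radii with $B_{t+1}\subset\operatorname{int}H_t$.

Thus the first $t$ answers correctly separate the iteration points from the convex body $B_t$, and all answers separate them from one point $x^*\in\bigcap_tB_t$.

**Proof.** Let $h$ be the width of $M_0$ along the last coordinate axis. Among the hyperplanes orthogonal to this axis, let $\Gamma$ give the largest section of $M_0$. Then

$$\operatorname{vol}M_0\le h\operatorname{vol}_{n-1}(M_0\cap\Gamma).$$

Choose a ball $B_0\subset M_0$ at distance at least $h/3$ from $\Gamma$. We apply Theorem 1 inside $\Gamma$ to the sections $M_t\cap\Gamma$.

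Let $c_t$ be the center of $B_t$. If $q_t$ and $c_t$ have different last coordinates, the line through them meets $\Gamma$ at a point $\hat q_t$. The rule of Theorem 1 answers $\hat q_t$ with a half-space $\hat H_t$ of $\Gamma$. Let $H_t$ be the half-space of $R_n$ which has $c_t$ on its boundary and satisfies $H_t\cap\Gamma=\hat H_t$. Its boundary contains $c_t$ and $\hat q_t$, and hence also $q_t$.

If the last coordinates are equal, let $H_t$ be the half-space which contains $\Gamma$ and is bounded by the parallel hyperplane through $c_t$ and $q_t$. In this case give the rule in $\Gamma$ an arbitrary point $\hat q_t$.

In both cases $c_t$ lies on the boundary of $H_t$, so we can choose a ball $B_{t+1}\subset\operatorname{int}(B_t\cap H_t)$.

The sections satisfy (2) with the half-spaces $\hat H_t$. They form a run of an embedding method with $m$ planes in dimension $n-1$. The corresponding parameter is $(k+1)\ln^2(em/(k+1))\le2K$.

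By (2), the point $x^*$ lies in every $M_t$. So $M_t$ contains the pyramid with apex $x^*$ and base $M_t\cap\Gamma$, and

$$\frac{\operatorname{vol}M_t}{\operatorname{vol}M_0}\ge\frac1{3n}\cdot\frac{\operatorname{vol}_{n-1}(M_t\cap\Gamma)}{\operatorname{vol}_{n-1}(M_0\cap\Gamma)} .$$

Apply Theorem 1 and use $\ln(3n)\le2K$. ∎

**Corollary.** Let $n\ge2$, $1\le k\le n$ and $0<\varepsilon\le e^{-8C}$. Under the cuts of Theorem 2, the inequality $\operatorname{vol}M_t\le\varepsilon^n\operatorname{vol}M_0$ implies that $t$ is at least the quantity (1), with $c=1/(2C)$.

**Proof.** We have $K\le4m/e\le4n$, so $CK\le\frac n2\ln(1/\varepsilon)$. By (14), $t\ge nm^2\ln(1/\varepsilon)/(2CK^2)$. Now use $n\le m\le2n$. ∎

Comparison with the known methods gives three consequences.

- For bounded $k$ and an initial simplex, the method of simplices [9] is optimal up to the factor $O(\ln^4n)$. For $k=n^{o(1)}$ the best possible number of cuts is $n^{3-o(1)}\ln(1/\varepsilon)$.
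- To match the $O(n^2\ln(1/\varepsilon))$ cuts of the ellipsoid method [6], a polyhedral method needs $k=\Omega(\sqrt n/\ln^2n)$.
- To attain $O(n\ln(1/\varepsilon))$ cuts as $\varepsilon\to0$, it needs $k=\Omega(n)$. By [7], $k=O(n)$ is sufficient, so the least such $k$ has exact order $n$.

We do not prove that the power of $k$ in (1) is sharp between these extremes. The bound concerns the volume of the stored polyhedron under cuts through the iteration points. It does not estimate the number of cuts needed merely to find a feasible point.
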